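# Beyond Ergodicity: Conservative Exploration in Average-Reward MDPs at a Horizon-Free Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is *conservative* if, at every time, its expected cumulative reward is at least a fraction $1-\alpha$ of what a baseline policy would have earned. For average-reward Markov Decision Processes (MDPs), which offer one trajectory and no resets, the known guarantee requires ergodicity, and its cost for the constraint grows as $\sqrt T$. We remove both limitations. By auditing the learner through telescoped temporal-difference errors, we make any learner conservative, given only a bound $B$ on the bias span of the baseline. In weakly communicating MDPs with $S$ states, $A$ actions and a known bound $H$ on the optimal bias span, we obtain regret
$$\widetilde O\Big(\sqrt{HSAT}+\frac{H\Gamma SA+B/g}{\alpha}\Big),$$
where $g$ is the unknown gain of the baseline and $\Gamma$ is the branching factor. A lower bound matches this in every parameter except $\Gamma$. We also show that some such knowledge is necessary. If only $H$ is known, the optimal price rises from order $1/\alpha$ to $1/\alpha^2$. If neither bound is known, regret is linear.

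## 1 Introduction

A learning system usually replaces a policy that already works. Its operator may accept some exploration, but not a period in which total reward falls far behind the old policy. *Conservative exploration* [2, 3] formalizes this by requiring the learner to retain a fraction $1-\alpha$ of the baseline's cumulative reward at all times. In bandits [2] and episodic MDPs [5], the requirement adds a term of order $1/\alpha$ to the regret, with at most logarithmic dependence on the horizon. We call this term the *price* of the constraint.

Continuing tasks such as inventory control are less well understood. Garcelon, Ghavamzadeh, Lazaric and Pirotta [4] formulated the problem for average-reward MDPs and proposed CUCRL2, which evaluates each candidate policy pessimistically before running it. Their analysis assumes an ergodic MDP and a baseline with known gain and bias span. Their bound on the time spent playing the baseline grows as $\sqrt T$ and depends on hitting times under the worst policy.

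Ergodicity is a severe restriction here, because it means that every policy reaches every state without trying to explore. This leaves the following question open.

*Is conservative exploration possible on a **single trajectory without ergodicity**, and what is its **optimal price**?*

### 1.1 Contributions

We answer the question with the TD-Audited Budget policy (TAB, Algorithm 1). It builds on an idea of Li, Lin, Ren and Wierman [1]. Along one trajectory, temporal-difference (TD) errors telescope, leaving the true loss, endpoint terms and a martingale. An untrusted policy can therefore be audited while it runs, with no model and no mixing assumption.

We apply this idea to the *baseline's own bias function*. That function is unknown, but it cancels everywhere except at the times when control changes hands. TAB thus never has to evaluate a candidate policy.

TAB is conservative for every learner, however bad, and does not need the baseline's gain (Theorem 5.1). With a good learner, it stops using the baseline after a time that does not depend on $T$ (Theorem 5.2). For bounded branching factor, we determine the optimal price up to logarithms under each kind of prior knowledge.

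| Knowledge on which safety may rely | Optimal price | Theorem |
|---|---|---|
| Bound $B$ on the baseline's bias span | $\widetilde\Theta\big((HSA+B/g)/\alpha\big)$ | 5.3, 5.4 |
| Only a bound $H$ on the optimal bias span | $\widetilde\Theta(HSA/\alpha^2)$ when $g,B=\Theta(1)$ | 5.5 (i), (ii) |
| Neither | Linear in $T$ | 5.5 (iii) |

In the first row, the learner uses $H$ to obtain low regret, but safety holds even if $H$ is wrong. For general branching factor $\Gamma\le S$, the upper and lower bounds differ by at most a factor $\Gamma$ in one horizon-free term.

### 1.2 Related Work

**Conservative Exploration.** Spending a budget earned by the baseline goes back to Wu et al. [2], who also treat an unknown baseline mean. Yang et al. [5] give reductions for upper and lower bounds in bandits and episodic MDPs. Li et al. [6] study a stricter per-episode constraint. All of these settings restart after each round or episode. The closest work is [4], which enforces the constraint with high probability for the expected reward of the executed sequence of policies. We enforce it for the unconditional expectation, and also prove a high-probability version for realized rewards. Algorithms for weakly communicating constrained MDPs [7] allow a violation that grows with $T$.

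**MDPs with Untrusted Advice.** The revised version of [1] accumulates TD errors of Q-value advice and switches permanently to a restartable baseline when they grow too large. A permanent switch would defeat learning, since a good learner performs badly at first. TAB instead returns control to the learner repeatedly, with a growing budget.

**Unconstrained Average-Reward Learning.** The minimax regret is of order $\sqrt{HSAT}$ for large $T$ [8, 10, 11, 12]. Our tabular learner combines span-constrained optimism [9, 10] with the monotone bonus and variance arguments of [13]. We claim no novelty for its rate. We include a proof because we need a version that tolerates interruptions and scales with the optimal gain. One of our hard families adapts that of [8].

## 2 Problem Setting

The MDP has $S$ states, $A$ actions and a fixed initial state $s_1$. At time $t$ the agent plays $a_t$. The reward $r_t\in[0,1]$ and next state $s_{t+1}$ are drawn from an unknown law determined by $z_t=(s_t,a_t)$. We write $r(z)$ for the mean reward, $P_z$ for the next-state law, and $\Gamma=\max_z|\mathrm{supp}\,P_z|$.

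We assume that the MDP is weakly communicating. Then there are an optimal gain $g^\star$ and a bias $h^\star$ satisfying [15]
$$g^\star+h^\star(s)=\max_a\{r(s,a)+P_{s,a}h^\star\}.\tag{1}$$
Let $\mathrm{sp}(h)=\max h-\min h$, $R_t=\sum_{i\le t}r_i$ and $\mathsf{Reg}(T)=Tg^\star-R_T$.

The agent is given a stationary baseline $\bar\pi$. Let $\bar V_t=\mathbb E_{\bar\pi}[R_t]$.

**Definition 1 (Conservative algorithm).** For $\alpha\in(0,1)$, an algorithm is *$\alpha$-conservative* on an instance if $\mathbb E[R_t]\ge(1-\alpha)\bar V_t$ for every $t\ge1$.

Throughout, $\lesssim$ hides absolute constants and $\widetilde O$ also hides logarithmic factors.

## 3 Consistency and Robustness in Conservative Exploration

We treat the baseline as trusted and the learner as untrusted. *Robustness* means that Definition 1 holds for every learner. *Consistency* means that the regret exceeds the learner's own guarantee by a horizon-free amount.

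### 3.1 Recoverable Baselines

**Definition 2 (Recoverability).** For $B\ge1$, the baseline is *$B$-recoverable* with gain $g>0$ if some function $h$ with values in $[0,B]$ satisfies, for all $s$,
$$g+h(s)=\mathbb E_{\bar\pi}\big[r_t+h(s_{t+1})\mid s_t=s\big].\tag{2}$$

Every unichain baseline with positive gain is recoverable, with $B$ any bound on its bias span that is at least $1$. The definition places no condition on other policies. TAB knows $B$, but not $g$ or $h$. We write
$$\Delta=g^\star-g,\qquad \kappa=\alpha+\Delta/g,\qquad \kappa_1=\min\{1,\kappa\}.$$

### 3.2 Untrusted Learners

At each time, the history determines whether the baseline or the learner acts. A *run* is a maximal interval of consecutive times in a given set. Among the first $t$ steps:

- the baseline takes $m_t$ steps and earns $Y_t$;
- the learner takes $n_t$ steps, forming $k_t$ runs, and earns $X_t$.

**Definition 3 (Learner guarantee).** Let $F\ge0$ be nondecreasing in both arguments. A learner has *guarantee $F$* at confidence $\delta$ if, under every such interleaving, with probability at least $1-\delta$,
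$$g^\star n_t-X_t\le F(n_t,k_t)\quad\text{for all }t.$$

The budget that such a learner needs is its *shortfall*
$$W(k)=\sup_{n\ge0}\ \min\big\{2gn,\ F(n,k)-\kappa gn/4\big\}.\tag{3}$$
This is finite whenever $F$ is sublinear in $n$.

## 4 The TD-Audited Budget Policy (TAB)

Define the TD error with respect to the baseline by
$$\mathsf{TD}_i=r_i-g+h(s_{i+1})-h(s_i).$$
On baseline steps it has conditional mean zero. Over the learner's steps it sums to $X_t-gn_t$, up to an error of at most $Bk_t$. So if control changes hands rarely, an estimate of $g$ is enough to audit the learner.

> **Algorithm 1: TAB.**
> **Input:** $\alpha\in(0,1)$, $\delta\in(0,\alpha]$, $B\ge1$, the baseline and a learner.
>
> Set $n=X=0$. For phases $j=1,2,\dots$, put
> $$x_j=j+\ln\frac2\delta,\qquad \eta_j=\sqrt{\frac{\alpha}{100\cdot2^j}},\qquad M_j=\frac{Bx_j}{\eta_j^2}.$$
> 1. **Earn.** Play the baseline until the reward collected in this block is at least $M_j$. Let $N_j$ be the length of the block.
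> 2. **Set the target** $\rho_j=(1-\alpha/2)(1+6\eta_j)M_j/N_j$.
> 3. **Spend.** While $\rho_j(n+1)-X\le\alpha M_j/4$, let the learner take one step, increase $n$ by $1$, and add the reward to $X$.

### 4.1 Black-Box Learners

Any algorithm with an anytime regret bound meets Definition 3 if we start a fresh copy in each run. Appendix A does this for UCRL2.

### 4.2 A Tabular Learner

The following learner keeps its data across runs. It takes a bound $H\ge\max\{1,\mathrm{sp}(h^\star)\}$. Let $L_N=\ln(64S^2A(N+1)^2/\delta)$.

> **Procedure 1.** Start an epoch at the learner's first step, and whenever its visit count to some pair reaches a power of two. At the start of an epoch, let $N=N(z)$, $\hat r_z$, $\hat P_z$ and $\widehat{\mathrm{Var}}_z$ be its counts and empirical estimates. For $u\in[0,H]^S$, put
> $$Q_u(z)=\hat r_z+2\sqrt{\frac{\hat r_zL_N}{N}}+\hat P_zu+\max\Bigg\{4\sqrt{\frac{\widehat{\mathrm{Var}}_z(u)L_N}{N}},\ \frac{20HL_N}{N}\Bigg\},$$
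> with $Q_u(z)=1+H$ if $N=0$. Choose $(\tilde g,u)$ to maximize $\tilde g$ subject to $\tilde g+u(s)\le\max_aQ_u(s,a)$ for all $s$. Act greedily with respect to $Q_u$ during the epoch.

## 5 Main Results

### 5.1 Black-Box Setting

**Theorem 5.1 (Robustness).** *Let the baseline be $B$-recoverable. For every learner, TAB is $\alpha$-conservative. Moreover, with probability at least $1-\delta$,*
$$R_t\ge(1-\alpha)gt-\frac{23B\ln(2/\delta)}{\alpha}\quad\text{for all }t.$$

The additive term in the second statement accounts for random fluctuations in the baseline's own rewards.

**Theorem 5.2 (Consistency).** *Suppose also that the learner has guarantee $F$ at confidence $\delta$. Let $J$ be the least $j$ with $2^j\ge\max\{100/\kappa_1,\,W(j)/B\}$, assumed finite. With probability at least $1-2\delta$, TAB never enters phase $J+1$ and plays the baseline $O\big(x_J(W(J)+B/\kappa_1)/(\alpha g)\big)$ times in total. On the same event, for all $T$,*
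$$\mathsf{Reg}(T)\le F(T,J)+O\Big(\frac{x_J}{\alpha}\Big(\kappa W(J)+\frac{Bg^\star}{g}\Big)\Big).$$

The proofs are in Appendix C. They do not use finiteness of the state or action space.

### 5.2 Tabular Setting

**Theorem 5.3 (Upper bound).** *Let the baseline be $B$-recoverable and put $\Lambda=\ln\frac{2HSA}{\alpha g\delta}$. With probability at least $1-2\delta$, TAB with Procedure 1 satisfies, for all $T$,*
$$\mathsf{Reg}(T)\lesssim L_T\sqrt{HSAg^\star T}+H\Gamma SAL_T^2+\frac{\Lambda^3}{\alpha}\Big(H\Gamma SA+\frac{Bg^\star}{g}\Big).$$

The first two terms are the learner's unconstrained regret. The third is the price, and it does not depend on $T$. Taking $\delta=\min\{\alpha,1/T\}$ gives the bound in the abstract for expected regret.

**Theorem 5.4 (Lower bound).** *Let $S\ge24$, $A\ge4$, $H\ge4\log_2S$, $B\ge1$, $g\in(0,1/3]$ and $\alpha\le1/16$. Suppose an algorithm, which may know all these parameters, is $\alpha$-conservative whenever the baseline is $B$-recoverable with gain $g$. For every $T$ there is such an instance, with $\mathrm{sp}(h^\star)\le H$ and $\Gamma\le2$, on which*
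$$\mathbb E[\mathsf{Reg}(T)]\gtrsim\min\Big\{T,\ \sqrt{HSAT}+\frac{HSA+B/g}{\alpha}\Big\}.$$

### 5.3 Without a Recoverability Bound

Let $\mathcal C_H$ be the class of instances with $\mathrm{sp}(h^\star)\le H$, $g^\star\ge1/4$ and an arbitrary baseline.

**Theorem 5.5 (The value of knowing $B$).**

*(i) For each $T$ there is an algorithm that is $\alpha$-conservative on all of $\mathcal C_H$. If the baseline happens to be $B$-recoverable with gain $g$, its expected regret is*
$$\widetilde O\Big(\sqrt{HSAT}+\frac1g\Big(\frac{HSA}{\alpha^2}+\frac{H\Gamma SA}{\alpha}+B\Big)\Big).$$

*(ii) Let $S,A,H$ be as in Theorem 5.4 and let $\alpha\le10^{-3}$. Suppose an algorithm is $\alpha$-conservative on all instances in $\mathcal C_H$ with $\Gamma\le2$. Then it has expected regret $\Omega(\min\{T,HSA/\alpha^2\})$ on one of them whose baseline is $1$-recoverable with gain at least $1/3$.*

*(iii) Let $S,A\ge2$ and $g\in(0,1)$. An algorithm that is $\alpha$-conservative for every baseline of gain $g$ that is recoverable for some finite $B$ has $\mathbb E[\mathsf{Reg}(T)]\ge(1-\alpha)(1-g)T$ on one such instance.*

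Theorem 5.3 is proved in Appendix D, and Theorems 5.4 and 5.5 in Appendix E.

## 6 Concluding Remarks

Conservative exploration on one trajectory does not require ergodicity. What matters is a known bound on the cost of returning to the baseline. With such a bound, a telescoping audit gives a horizon-free price of order $1/\alpha$. Without it, the price is quadratically larger or unbounded.

**Limitations and Future Work.** Our bounds are tight only up to logarithms and the factor $\Gamma$. That factor comes from the lower-order term of the unconstrained learner, and Theorem 5.2 would transfer any improvement of that term. We do not treat time-varying dynamics.

## A Application Example

Suppose the MDP is communicating with unknown diameter $D\ge1$. By [8, Theorem 2], with probability at least $1-\delta'$, UCRL2 has regret at most $34DS\sqrt{An\ln(n/\delta')}$ for all $n>1$, from any initial state.

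Use a fresh copy with $\delta'=\delta/(2i^2)$ in the learner's $i$-th run. By Cauchy–Schwarz, this learner has guarantee
$$F(n,k)=k+34DS\sqrt{Akn\ln(2k^2(n+2)/\delta)},\qquad F(n,0)=0.$$
Put $\Lambda'=\ln\frac{2DSA}{\alpha g\delta}$. Then $F(n,k)\le\kappa gn/4$ for all $n\ge n_0$, where $n_0=O\big((\Lambda'+k)^2D^2S^2A/(\kappa g)^2\big)$. Hence $W(k)\le\kappa gn_0/4$ and $J=O(\Lambda')$. Theorem 5.2 gives
$$\mathsf{Reg}(T)=\widetilde O\Big(DS\sqrt{AT}+\frac{D^2S^2A+B}{\alpha g}\Big).$$
This uses the same base learner as CUCRL2, and needs neither ergodicity nor knowledge of $g$, $D$ or $H$.

## B Useful Lemmas

In this appendix the baseline is $B$-recoverable.

### B.1 Comparison Lemma

**Lemma 1.** *Under every interleaving, $\bar V_t\le\mathbb E[Y_t+gn_t+2Bk_t]$. Also $gt\le\bar V_t+B$.*

*Proof.* Summing (2) along the baseline's trajectory gives
$$\bar V_t=gt+h(s_1)-\mathbb E_{\bar\pi}h(s_{t+1}).\tag{4}$$
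This proves the second claim.

On the interleaved trajectory, the TD errors of the baseline steps sum to a variable of mean zero. The increments of $h$ telescope to at least $-B$ on each learner run. So the increments on baseline steps sum to at most $h(s_{t+1})-h(s_1)+Bk_t$. Therefore
$$g\,\mathbb Em_t+h(s_1)-\mathbb Eh(s_{t+1})\le\mathbb E[Y_t+Bk_t].\tag{5}$$
Couple the two trajectories so that they agree until the learner's first step. Then
$$\mathbb Eh(s_{t+1})-\mathbb E_{\bar\pi}h(s_{t+1})\le B\Pr(k_t\ge1)\le B\,\mathbb Ek_t.$$
Combine this with (4), (5) and $t=m_t+n_t$. ∎

### B.2 Multiplicative Telescoping

**Lemma 2.** *Let $I$ be a predictable set of times at which the baseline acts. Suppose $I\cap[1,t]$ has $m$ elements, $\ell$ runs and total reward $Y$. Fix $\eta\in(0,1]$ and $x>0$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-x}$:*
$$gm\le(1+\eta)Y+2B\ell+4Bx/\eta,\tag{6}$$
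$$Y/(1+\eta)\le gm+B\ell+4Bx/\eta.\tag{7}$$

*Proof.* Put $\theta=\eta/(4B)$, so that $\theta(B+1)\le\eta/2$. Consider a baseline step $(s,r,s')$.

For (6), let $\varphi=1-\theta h$. We have $(1+\eta)(\varphi(s')-\theta r)\ge(1+\eta)(1-\eta/2)\ge1$, and hence
$$e^{-(1+\eta)\theta r}\varphi(s')\le\frac{\varphi(s')}{1+(1+\eta)\theta r}\le\varphi(s')-\theta r.$$
By (2), the right side has conditional mean $\varphi(s)-\theta g\le\varphi(s)e^{-\theta g}$. So
$$\prod_{i\in I,\ i\le t}e^{\theta(g-(1+\eta)r_i)}\,\frac{\varphi(s_{i+1})}{\varphi(s_i)}$$
is a nonnegative supermartingale starting at $1$. On each run the ratios telescope to at least $1-\theta B\ge e^{-2\theta B}$. Ville's maximal inequality gives (6).

For (7), let $\varphi=1+\theta h$. Then
$$\ln\Big(1+\frac{\theta r}{\varphi(s')}\Big)\ge\frac{\theta r}{\varphi(s')+\theta r}\ge\frac{\theta r}{1+\eta}.$$
So $e^{\theta r/(1+\eta)}\varphi(s')\le\varphi(s')+\theta r$, whose conditional mean is $\varphi(s)+\theta g\le\varphi(s)e^{\theta g}$. The same argument applies, with the ratios on each run telescoping to at least $e^{-\theta B}$. ∎

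### B.3 Accuracy of the Targets

**Lemma 3.** *Each of the following events has probability at least $1-\delta/2$.*

- *$\mathcal E_1$: Every block $j$ that starts also ends, with $gN_j\le(1+6\eta_j)M_j$, so that $\rho_j\ge(1-\alpha/2)g$. Every prefix of the block, of length $m$ and reward $Y$, has $gm-Y\le6\eta_jM_j$.*
- *$\mathcal E_2$: Every completed block $j$ has $\rho_j\le g(1-\alpha/2+24\eta_j)$.*

*Proof.* Apply Lemma 2 to block $j$ with parameters $\eta_j,x_j$, and note that $\sum_je^{-x_j}\le\delta/2$. Drop the index $j$. We have $\eta\le1/14$, $1\le B\le Bx=\eta^2M$, and $Y\le M+1$.

Inequality (6) gives $gm-Y\le(5\eta+3\eta^2)M$. Hence $gm\le(1+5\eta+4\eta^2)M\le(1+6\eta)M$, which proves the first claim.

At the end of the block $Y\ge M$, so (7) gives $gN\ge(1-6\eta)M$. The second claim follows from $(1+6\eta)/(1-6\eta)\le1+24\eta$. ∎

## C Black-Box Consistency and Robustness Analysis

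### C.1 Proof of Theorem 5.1

Suppose the last learner step up to time $t$ lies in phase $j$. Then $k_t\le j$ and $Y_t\ge M_j\ge200jB/\alpha$. The spending rule gives $\rho_jn_t-X_t\le\alpha M_j/4$. Consequently,
$$Bk_t\le\frac{\alpha Y_t}{200}\ \text{ always},\qquad gn_t\le\frac{X_t+\alpha Y_t/4}{1-\alpha/2}\ \text{ on }\mathcal E_1.\tag{8}$$
Both statements are trivial if the learner has not yet acted.

Off $\mathcal E_1$, Lemma 1 gives $gn_t\le gt\,\mathbf 1\{k_t\ge1\}\le\bar V_t+Bk_t$. Since $\Pr(\mathcal E_1^c)\le\alpha/2$, Lemma 1 and (8) yield
$$\Big(1-\frac\alpha2\Big)\bar V_t\le\mathbb E\Big[Y_t+3Bk_t+\frac{X_t+\alpha Y_t/4}{1-\alpha/2}\Big]\le\frac{\mathbb E[R_t]}{1-\alpha/2}.$$
The last step uses $3Bk_t\le\alpha Y_t/4$ and
$$1+\frac\alpha4+\frac{\alpha/4}{1-\alpha/2}\le\frac1{1-\alpha/2}.\tag{9}$$
As $(1-\alpha/2)^2\ge1-\alpha$, TAB is $\alpha$-conservative.

For the second claim, apply (6) to all baseline steps, with $\eta=\alpha/5$, $x=\ln(2/\delta)$ and $\ell\le k_t+1$. Add the bound on $gn_t$ from (8) and use (9). With probability at least $1-\delta$, for all $t$,
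$$gt\le\frac{R_t}{1-\alpha/2}+2B+\frac{20B\ln(2/\delta)}{\alpha}.$$
The claim follows because $2\le3\ln(2/\delta)/\alpha$. ∎

### C.2 Proof of Theorem 5.2

Work on $\mathcal E_1\cap\mathcal E_2$ and the event of Definition 3.

**Step 1. Phase $J$, if reached, never ends.** Since $\alpha\le\kappa_1$ and $2^J\ge100/\kappa_1$, we have $\eta_J\le\kappa_1/100$. Lemma 3 gives $\rho_J\le g(1-\alpha/2+\kappa_1/4)$. Hence $\rho_J\le2g$ and $g^\star-\rho_J\ge\kappa g/4$. Throughout phase $J$,
$$\rho_Jn_t-X_t\le\min\{2gn_t,\ F(n_t,J)-\kappa gn_t/4\}\le W(J)\le2^JB.$$
So $\rho_J(n_t+1)-X_t\le2^JB+2\le25\cdot2^JBx_J=\alpha M_J/4$, and the learner keeps control.

**Step 2. Number of baseline steps.** Minimality of $J$ and monotonicity of $W$ give $2^J\le2\max\{100/\kappa_1,W(J)/B\}$. Thus
$$M_J\lesssim x_J\big(W(J)+B/\kappa_1\big)/\alpha.\tag{10}$$
By Lemma 3, the number of baseline steps is at most $\sum_{j\le J}2M_j/g\lesssim M_J/g$.

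**Step 3. Regret.** The learner's steps contribute at most $F(T,J)$. A prefix of block $j$ contributes
$$\Delta m+(gm-Y)\le2\Delta M_j/g+6\eta_jM_j.$$
Both terms grow at least geometrically in $j$. Also $\eta_JM_J=\sqrt{Bx_JM_J}\le\alpha M_J+Bx_J/\alpha$. So all blocks together contribute $O(\kappa M_J+Bx_J/\alpha)$. Now use (10) and $\kappa/\kappa_1=\max\{1,\kappa\}\le g^\star/g$. ∎

## D Tabular Analysis

### D.1 Guarantee of Procedure 1

**Lemma 4.** *For an absolute constant $C$, Procedure 1 has guarantee*
$$F(n,k)=C\big(L_n\sqrt{HSAg^\star n}+H\Gamma SAL_n^2+Hk\big).$$

*Proof.* Normalize $h^\star$ to take values in $[0,H]$.

**Step 1. Concentration.** Let $\hat\mu$ and $\hat\sigma^2$ be the empirical mean and variance of $N$ i.i.d. variables in $[0,b]$ with mean $\mu$ and variance $\sigma^2$. For $L\ge1$, Bernstein's inequality and its empirical version [14, Theorem 4] give
$$|\hat\mu-\mu|\le\sqrt{2\sigma^2L/N}+bL/N,\qquad \mu-\hat\mu\le2\sqrt{\hat\sigma^2L/N}+5bL/N,$$
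each with failure probability at most $2e^{-L}$. For every $z$ and $N$, take $L=L_N$. Apply both bounds to $r$ and $h^\star(s')$, and the first to each indicator $\mathbf 1\{s'=y\}$. The total failure probability is at most $\delta/2$.

Next, let $\xi_i$ be martingale differences that vanish off the learner's steps, with $|\xi_i|\le b$. Let $\Sigma_t\le b^2n_t$ be the sum of their conditional variances. For $0<\lambda\le1/b$, the process $\exp(\lambda\sum_{i\le t}\xi_i-\lambda^2\Sigma_t)$ is a supermartingale. Apply Ville's inequality with $\lambda=2^{-q}/b$ at level $\delta/(16(q+1)^2)$ for each integer $q\ge0$. With probability at least $1-\delta/8$, this gives the Freedman-type bound
$$\sum_{i\le t}\xi_i\lesssim\sqrt{\Sigma_tL_{n_t}}+bL_{n_t}\quad\text{for all }t.\tag{11}$$
We use (11) four times, and work on the intersection of all these events.

Fix $t$ and write $n=n_t$, $k=k_t$, $L=L_n$ and $U=H\Gamma SAL^2+Hk$. All sums below range over the learner's steps up to time $t$. There are $O(SAL)$ epochs. So these steps split into $O(SAL+k)$ intervals of consecutive times on which $u$ is constant. We call these intervals *segments*.

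**Step 2. One-step inequality.** The empirical Bernstein bounds make $(g^\star,h^\star)$ feasible, so $\tilde g\ge g^\star$.

Consider a step at $z=(s,a)$. Let $w=u-h^\star$, and let $N$ be the count at the start of the epoch, replaced by $1$ if it is zero. For a previously visited pair, the bounds on the indicators and Cauchy–Schwarz give
$$|(\hat P_z-P_z)w|\le\sqrt{2\Gamma\,\mathrm{Var}_z(w)L/N}+2H\Gamma L/N.$$
They also give $\hat P_z(y)\le2P_z(y)+2L/N$, so $\widehat{\mathrm{Var}}_z(u)\le2\mathrm{Var}_z(u)+2H^2\Gamma L/N$. Similarly, $\hat r_z\le2r(z)+2L/N$.

Insert these bounds and the Bernstein bounds for $r$ and $h^\star$ into $g^\star+u(s)\le Q_u(z)$. Using $\mathrm{Var}_z(u)\le2\mathrm{Var}_z(h^\star)+2\mathrm{Var}_z(w)$, we obtain
$$g^\star-r(z)\le P_zu-u(s)+e,\tag{12}$$
where, for an absolute constant $C_1$,
$$e=C_1\Bigg(\sqrt{\frac{(r(z)+\mathrm{Var}_z(h^\star))L}{N}}+\sqrt{\frac{\Gamma\,\mathrm{Var}_z(w)L}{N}}+\frac{H\Gamma L}{N}\Bigg).$$
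For an unvisited pair, (12) is immediate.

**Step 3. Variance sums.** Let $v_i$ be predictable functions with values in $[0,b]$ that do not change within a segment. Suppose $v_i(s_i)-P_{z_i}v_i\le d_i$ with $d_i\ge0$. Decompose
$$\mathrm{Var}_{z_i}(v_i)=\big[P_{z_i}v_i^2-v_i(s_{i+1})^2\big]+\big[v_i(s_{i+1})^2-v_i(s_i)^2\big]+\big[v_i(s_i)^2-(P_{z_i}v_i)^2\big].$$
The first bracket is a martingale difference with variance at most $4b^2\mathrm{Var}_{z_i}(v_i)$. The second telescopes on each segment. The third is at most $2bd_i$. Applying (11) and solving the resulting quadratic inequality gives
$$\sum\mathrm{Var}_{z_i}(v_i)\lesssim b\sum d_i+b^2(SAL+k).$$

By (1), $P_zh^\star-h^\star(s)\le g^\star-r(z)$. So we may take $v=H-h^\star$ and $d=g^\star$. Adding the same inequality to (12) gives $w(s)-P_zw\le e$, so we may also take $v=H+w$ and $d=e$. With $E=\sum e_i$, this yields
$$\Sigma^\star:=\sum\mathrm{Var}_{z_i}(h^\star)\lesssim H(g^\star n+U),\qquad \Sigma^w:=\sum\mathrm{Var}_{z_i}(w_i)\lesssim H(E+U).$$

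**Step 4. Summation.** Let $\bar X=\sum r(z_i)$ and $F_0=L\sqrt{HSAg^\star n}+U$. We claim that $g^\star n-\bar X\lesssim F_0$. We may assume $\bar X\le g^\star n$.

The doubling rule gives $\sum1/N_i\lesssim SAL$. By Cauchy–Schwarz,
$$E\lesssim L\sqrt{SA(\bar X+\Sigma^\star)}+L\sqrt{\Gamma SA\,\Sigma^w}+U\lesssim F_0+\sqrt{UE}.$$
Hence $E\lesssim F_0$.

Now sum (12). The terms $u_i(s_{i+1})-u_i(s_i)$ telescope on segments to $O(U)$. By (11), the terms $P_{z_i}u_i-u_i(s_{i+1})$ sum to at most $O(\sqrt{L(\Sigma^\star+\Sigma^w)}+HL)=O(F_0)$. This proves the claim.

Finally, (11) gives $\bar X-X_t\lesssim\sqrt{\bar XL}+L$. If $\bar X\le g^\star n$, this is $O(F_0)$. If $\bar X=g^\star n+y$ with $y>0$, it is at most $y+O(\sqrt{g^\star nL}+L)$. In both cases $g^\star n-X_t\lesssim F_0$. ∎

**Computation.** $Q_u(z)$ is nondecreasing in $u$. Indeed, where the first entry of the maximum is active, the derivative in $u(y)$ is at least $\hat P_z(y)(1-4/5)$.

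For a trial value $\tilde g$, iterate $u\leftarrow\min\{H,\max_aQ_u(\cdot,a)-\tilde g\}$ from $u\equiv H$. The iterates decrease and dominate every feasible $u$. Within $SH/\xi+1$ iterations, either a coordinate becomes negative, so that $\tilde g$ is infeasible, or no coordinate moves by more than $\xi$, so that $\tilde g-\xi$ is feasible. Bisection therefore solves the planning problem to accuracy $O(\xi)$.

An epoch that starts after $n$ steps lasts at most $n+SA$ steps. Taking $\xi=1/(n+SA)$ costs $O(1)$ regret per epoch, which leaves Lemma 4 unchanged and gives polynomial running time.

### D.2 Proof of Theorem 5.3

For a large absolute constant $C_2$, put
$$n_0(k)=C_2(\Lambda+k)^2\Big(\frac{HSAg^\star}{(\kappa g)^2}+\frac{H\Gamma SA}{\kappa g}\Big).$$
Since $\kappa\ge\alpha$, the logarithm of the last factor is $O(\Lambda)$. Lemma 4 then gives $F(n,k)\le\kappa gn/4$ for all $n\ge n_0(k)$. By (3),
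$$W(k)\le\min\{2gn_0,\ F(n_0,k)\}\le2\kappa_1g\,n_0(k).$$
Thus $W(k)\le k^2e^{O(\Lambda)}$, so $J$ and $x_J$ are $O(\Lambda)$. Using $g^\star/g\le1+\kappa\le2\kappa/\kappa_1$, we get
$$\kappa W(J)\lesssim\Lambda^2HSA(1+\kappa_1\Gamma).$$
Substitute this into Theorem 5.2. ∎

## E Lower Bounds and Unknown Recoverability

### E.1 Hard Instances

Actions are $0,\dots,A-1$, and the baseline always plays $0$. States that a construction does not use are never entered. From them, every action pays the baseline's gain and leads into the communicating class. This padding preserves weak communication and recoverability, and adds at most $1$ to the optimal span. We use the standard fact that the optimal span of a communicating MDP is at most its diameter [9].

**The easy instance $\mathsf{Easy}(\mu)$** has one state. Action $0$ pays $\mu$ and all other actions pay $1$. If $\tau$ is the first time a nonzero action is played, then
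$$\mathsf{Reg}(T)\ge(1-\mu)\min\{T,\tau-1\}.\tag{13}$$

**The trap instance $\mathsf{Trap}(B)$** has a start state and a trap. At the start, action $0$ pays $g$ and stays, while other actions pay $0$ and enter the trap. In the trap, every action pays $0$ and returns to the start with probability $g/B$. The baseline is $B$-recoverable, with $h=B$ at the start and $h=0$ in the trap. We have $\bar V_t=gt$, and $\tau$ has the same law as in $\mathsf{Easy}(g)$.

**The tree.** Take a complete binary tree of depth $d=\lfloor\log_2(S-1)\rfloor-1$, with its root as the initial state, and one additional *prize* state. Nonzero actions pay $0$ in the tree. At internal nodes they move to the left or right child according to their parity. A *trial pair* consists of a leaf and a nonzero action. There are $K=2^d(A-1)\ge\max\{18,\,3SA/16\}$ trial pairs. Put $p=4/H$, so that $p\le1/4$ and $d\le1/p-1$.

**The cyclic instances $\mathsf{Cyc}_z(\varepsilon)$**, for a trial pair $z$ and $\varepsilon\in[0,1]$, complete the tree as follows.

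- Action $0$ stays in place and pays $g\le1/3$.
- A trial pair moves to the prize state with probability $p$ and otherwise stays. For $z$, the probability is $p(1+\varepsilon)$.
- In the prize state, nonzero actions pay $1$, move to the root with probability $p$, and otherwise stay.

The diameter is at most $2d+2/p\le H-2$. The optimal gain is
$$g_\varepsilon=\Big(pd+1+\frac1{1+\varepsilon}\Big)^{-1}\in\Big[\frac13,\frac23\Big].$$

**Lemma 5.** *Let $\varepsilon\in(0,1]$ and $n\le K/(324p\varepsilon^2)$. The expected regret of any algorithm over $n$ steps from the root of $\mathsf{Cyc}_z(\varepsilon)$, averaged over $z$, is at least $\varepsilon n/54$.*

*Proof.* Let $h_0=-g_0(d-i)$ at depth $i$, and $h_0=g_0/p$ at the prize state. With respect to $(g_0,h_0)$, the expected TD error is $\varepsilon g_0$ at $z$, at most $0$ for action $0$, and exactly $0$ elsewhere. The root minimizes $h_0$. Telescoping therefore gives
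$$\mathbb E_zR_n\le g_0(n+\varepsilon\,\mathbb E_zN_z),$$
where $N_z$ counts the plays of $z$. Also $g_\varepsilon-g_0=g_0g_\varepsilon\varepsilon/(1+\varepsilon)\ge g_0\varepsilon/6$.

Let $\mathbb E_0$ refer to $\varepsilon=0$. The divergence $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p(1+\varepsilon)))$ is at most $2p\varepsilon^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_zN_z\le\mathbb E_0N_z+n\sqrt{p\varepsilon^2\,\mathbb E_0N_z}.$$
The average over $z$ is at most $n/K+n\sqrt{p\varepsilon^2n/K}\le n/9$. So the average regret is at least $g_0\varepsilon n(1/6-1/9)\ge\varepsilon n/54$. ∎

### E.2 Proof of Theorem 5.4

It suffices to prove each of the three terms separately, truncated at $T$.

**The term $\sqrt{HSAT}$.** In the cyclic instances the baseline is recoverable with $h\equiv0$. Apply Lemma 5 with $n=T$ and $\varepsilon=\min\{1,\sqrt{K/(324pT)}\}$.

**The term $HSA/\alpha$.** Complete the tree differently. Action $0$ always pays $g$ and moves to the root, so again $h\equiv0$. In the null instance, all trial pairs are self-loops and the prize state is unused. In instance $z$, the pair $z$ reaches the prize state with probability $p$, and there nonzero actions pay $1$ and stay. Instance $z$ has $g^\star=1$ and optimal span at most $2+d+1/p\le H$.

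Let $t=\lfloor K/(2p\alpha)\rfloor$. In the null instance each nonzero action loses $g$, so the constraint allows at most $\alpha t$ of them in expectation by time $t$. Some trial pair $z$ is thus played at most $\alpha t/K$ times in expectation.

Couple instance $z$ with the null instance until the prize is reached. This happens within $t$ steps with probability at most $p\alpha t/K\le1/2$. Until then, each step has regret at least $2/3$, and no step ever has negative regret. Hence $\mathbb E[\mathsf{Reg}(T)]\ge\min\{T,t\}/3$.

**The term $B/(\alpha g)$.** Consider $\mathsf{Trap}(B)$ at time $t_0+\lceil B/g\rceil$, where $t_0=\lfloor B/(8\alpha g)\rfloor$. Given $\tau\le t_0$, the expected time spent in the trap by then is at least $(1-e^{-1})B/g\ge B/(2g)$. No reward exceeds $g$, so the constraint implies
$$\Pr(\tau\le t_0)\,\frac B2\le\alpha g\Big(t_0+\frac{2B}{g}\Big).$$
Thus $\Pr(\tau\le t_0)\le1/4+4\alpha\le1/2$. By (13), the expected regret on $\mathsf{Easy}(g)$ is at least $\min\{T,t_0\}/3$. ∎

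### E.3 Proof of Theorem 5.5

**(i)** Use Procedure 1 with $\delta=\min\{\alpha/2,1/T\}$. Let $F_1(n)$ be the bound $F(n,1)$ of Lemma 4 with $g^\star$ replaced by $1$. Put
$$M=\frac1\alpha\Big(H+\sup_{n\ge0}\{F_1(n)-\alpha n/8\}\Big)=\widetilde O\Big(\frac{HSA}{\alpha^2}+\frac{H\Gamma SA}{\alpha}\Big).$$
Play the baseline until the first time $\sigma$ with $R_\sigma\ge M$, and then run the learner forever.

Couple this algorithm with the baseline up to time $\sigma$. On $\{\sigma\ge t\}$ their rewards agree. Otherwise, condition on the history up to $\sigma$ and put $n=t-\sigma$. By (1), the baseline's conditional expected total is at most $R_\sigma+g^\star n+H$. Since $g^\star\ge1/4$, the algorithm's is at least
$$R_\sigma+(1-\alpha/2)g^\star n-F_1(n)\ \ge\ R_\sigma-\alpha M+(1-\alpha)g^\star n+H\ \ge\ (1-\alpha)(R_\sigma+g^\star n+H).$$
So the algorithm is $\alpha$-conservative.

If the baseline is $B$-recoverable, optional stopping in (2) gives $\mathbb E\sigma\le(M+1+B)/g$. The expected regret is at most $\mathbb E\sigma+F_1(T)+1$.

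**(ii)** Let $\varepsilon=216\alpha$ and $t=\lfloor K/(324p\varepsilon^2)\rfloor$. Then $t\ge4$ and $t=\Theta(HSA/\alpha^2)$.

Take $\mathsf{Cyc}_z(\varepsilon)$ with $g=1/3$ and add a new initial state. There, action $0$ pays $g_\varepsilon$, moves to the root with probability $\xi$, and otherwise stays. Other actions pay $0$ and move to the root. For $\xi>0$ the new state is transient under every policy and has the same optimal bias as the root. So the instance lies in $\mathcal C_H$ and has $\Gamma\le2$.

The constraint at time $t$ holds for every $\xi>0$, and hence by continuity for $\xi=0$. At $\xi=0$ we have $\bar V_t=g_\varepsilon t$, and $\tau$ has the same law as in $\mathsf{Easy}(g_\varepsilon)$, for every $z$. Apply Lemma 5 conditionally on the history up to $\tau$, and average the constraint over $z$:
$$\frac{\varepsilon}{54}\,\mathbb E(t-\tau)^+\le\alpha g_\varepsilon t\le\alpha t.$$
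Therefore $\Pr(\tau\le t/2)\le108\alpha/\varepsilon=1/2$. By (13), the expected regret on $\mathsf{Easy}(g_\varepsilon)$ is at least $\min\{T,\lfloor t/2\rfloor\}/6$.

**(iii)** Fix $t_0<t$. Apply the constraint at time $t$ to $\mathsf{Trap}(B)$ and let $B\to\infty$. This gives $\Pr(\tau\le t_0)(t-t_0)\le\alpha t$. Letting $t\to\infty$ and then $t_0\to\infty$ shows that $\Pr(\tau<\infty)\le\alpha$. Now apply (13) to $\mathsf{Easy}(g)$. ∎
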